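# Sign Avalanches in Reduced- and Mixed-Precision Householder QR Factorization of Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision Householder QR is usually judged by its backward error, and much less is known about the Householder vectors that it returns. In recent mixed-precision experiments of Benner, Köhler, Liu, and Oktay, these vectors have relative errors between 0.5 and 0.75, although the residuals are below $10^{-2}$. We prove that the standard choice of sign forces errors of order one on large Gaussian matrices, and we determine their size.

Let $A$ be an $m\times n$ Gaussian matrix with $n/m\to\alpha\in(0,1]$, rounded to unit roundoff $u$. If $mu\to0$, the rounding changes the Householder vectors by $o(1)$ in the relative Frobenius norm, with high probability. If $mu\to\infty$, every algorithm that reads only the rounded matrix has asymptotic error at least an explicit constant, about $0.48$ for square matrices. If also $u\to0$, every backward stable Householder implementation with the standard sign and accurate pivot entries has limiting error exactly $\sqrt2$ times this constant, whatever its precision. The convention that makes the diagonal of $R$ positive removes the effect. For that convention we also prove a dimension-free perturbation bound, in expectation over the row order, for all full-rank matrices with $n/m$ bounded away from one.

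**Novelty statement.** For Gaussian input, the forward error of the Householder representation has a threshold at $mu\asymp1$. Above it, reversed signs trigger further reversals, and the resulting avalanche obeys an explicit limit law that does not involve $u$. No statistical model of rounding errors is assumed.

## 1 Introduction

Householder QR is a standard tool for least-squares problems, orthogonalization, and the computation of null spaces. It returns a triangular factor and a matrix $V$ of Householder vectors. These vectors determine the WY factors of blocked algorithms [4], the trailing matrices, and the computed basis $Z$ of the null space of $A^T$. Their accuracy matters whenever one of these objects is compared or combined across precisions.

The backward error has been studied extensively. The classical bound is of order $mnu$ [11, Thm. 19.4]. Connolly and Higham reduced it to order $\sqrt{mn}\,u$ under probabilistic hypotheses [7], and Yang, Fox, and Sanders analyzed the mixed-precision block algorithm mpBQR3 [16]. More recently, Benner, Köhler, Liu, and Oktay proposed mpWYQR, which evaluates only the norms in high precision [3]. For both algorithms, they report small residuals together with relative errors of order one in the Householder vectors [3, Table 3.2]. That observation is the starting point of this paper.

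Each reflector involves a choice of sign. The standard rule avoids cancellation; Overton and Yu discuss its history and the effect of ignoring it [12]. Parlett showed that the other sign can also be implemented stably [13], which permits a nonnegative diagonal in $R$ [9]. The closest earlier work is that of Coleman and Sorensen, who showed that the standard implementation makes $Z$ a discontinuous function of $A$ [6]. Gill et al. gave local remedies with perturbation bounds [10], and Byrd and Schnabel showed that no globally continuous choice exists in general [5]. These results do not describe how many discontinuities a typical computation crosses, or how the crossings interact.

We answer both questions for Gaussian matrices with $n/m\to\alpha\in(0,1]$. Errors are measured against the exact factorization of the unrounded matrix. For square matrices and the standard rule, the following hold in probability.

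- If $mu\to\infty$, no algorithm that reads only the rounded matrix approximates $V$ with relative error below a constant close to $0.48$ (Theorem 4.6). This includes mpWYQR and mpBQR3 in any fixed format.
- If also $u\to0$, every such Householder implementation that is backward stable and has accurate pivots (Definition 3.1) has limiting error close to $0.67$. About $19\%$ of the diagonal entries of $R$ change sign (Theorem 4.7).
- If $mu\to0$, the effect of rounding the input vanishes, so the threshold is sharp (Theorem 4.8).

With a fixed sign, backward stability alone gives vanishing forward error on Gaussian input (Theorem 4.9). For $n\le\alpha m$ with $\alpha<1$, the fixed sign also satisfies a dimension-free perturbation bound on all full-rank matrices, on average over the row order (Theorem 4.10).

The mechanism is as follows. After $J$ reversed signs, two factorizations decide their next sign along directions that differ by an angle of order $\sqrt{J/m}$. A further reversal has probability proportional to this angle. The resulting differential equation is not Lipschitz at zero, and an arbitrarily small initial error selects its nonzero solution. Such selection is known for stochastic differential equations [1]. We also use the differential equation method for random processes [15], resampling as in the theory of noise sensitivity [2], and the fact that the active columns of a Gaussian matrix remain Gaussian [14].

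Section 2 collects notation, and Section 3 describes the implementations covered. Section 4 contains the error analysis. Section 5 compares the results with published experiments, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Floating-point arithmetic and random input

We write $\mathrm{fl}$ for entrywise rounding to nearest in a binary format with unit roundoff $u\le1/4$, without overflow or underflow. A matrix or vector is *Gaussian* if its entries are independent standard normal variables. Except in Theorem 4.10, $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ is Gaussian with $n\le m$.

Limits are taken as $m\to\infty$ with $n/m\to\alpha\in(0,1]$, and $u$ may depend on $m$. The letters $c,C$ denote positive absolute constants, with subscripts indicating any further dependence. Unlabeled norms are Euclidean or spectral.

A *resampled copy* $A'$ is drawn from the conditional law of $A$ given $\mathrm{fl}(A)$, conditionally independently of $A$. It is again Gaussian. The pairs $(a,a')$ of corresponding entries are independent and identically distributed, and

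$$
|a-a'|\le3u|a|,\qquad \mathbb E(a-a')=0,\qquad \mathbb E(a-a')^2\ge cu^2. \tag{2.1}
$$

The last bound holds because the rounding cells inside $[1,2]$ have length $2u$, and the normal density is bounded above and below there.

We use three standard facts. For a Gaussian vector $a$, a fixed matrix $X$, and fixed unit vectors $p,p'$,

$$
\operatorname{Var}(a^TXa)\le2\|X\|_F^2,\qquad
\mathbb P\big(\operatorname{sign}p^Ta\ne\operatorname{sign}p'^Ta\big)=\tfrac1\pi\arccos p^Tp'. \tag{2.2}
$$

Also, all singular values of $A$ lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [8, Thm. II.13].

### 2.2 Householder QR and the choice of sign

Step $k$ acts on the $N=m-k+1$ coordinates $k,\dots,m$. We write $x(i)$ for the coordinate of $x$ with index $i$, and we omit the step index when it is clear. Given the active column $x$ and a sign $s$, set

$$
z=\frac{x}{\|x\|},\qquad v=\frac{e_k+sz}{\|e_k+sz\|},\qquad H=I-2vv^T,
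$$

so that $Hx=-s\|x\|e_k$. We take $z=e_k$ if $x=0$, and $v=0$ if $sz=-e_k$. The *standard rule* is $s=\operatorname{sign}x(k)$, with $\operatorname{sign}0=1$. The *fixed rule* is $s=-1$. We call $x(k)$ the *pivot*.

Let $B_k$ consist of the last $m-k$ columns $b_i^{(k)}$, $i>k$, of $H_1\cdots H_k$. The outputs of interest are $V=[v_1,\dots,v_n]$ and $Z=B_n$. Within step $k$, write

$$
B=B_{k-1},\qquad b_i=b_i^{(k-1)},\qquad p=b_k,\qquad q=Bz.
$$

In exact arithmetic, $x=B^Ta_k$ and the pivot is $p^Ta_k$. If $v\ne0$, then

$$
b_i^{(k)}=b_i-z(i)\,w\quad(i>k),\qquad w=\frac{sp+q}{1+sz(k)}. \tag{2.3}
$$

Under the standard rule, $\|sp+q\|^2=2+2|z(k)|$ and $\|w\|\ge1$.

If $P$ permutes the indices $k,\dots,m$, then replacing $A$ by $PA$ replaces $H_l$ by $PH_lP^T$ for all $l<k$. Consider exact factorizations of $A$ and $A'$, or of $A$ and $\mathrm{fl}(A)$. The indices $k,\dots,m$ are then exchangeable in everything computed before step $k$. We call this property *row symmetry*.

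## 3 Reduced/Mixed Precision Runs

In a conventional implementation without pivoting, blocked or not, the computed active column $x_k$ depends only on the first $k$ input columns. As in [3, Thm. 4.4], we work with the exact reflector determined by this computed column. The stored Householder vector differs from that reflector's vector by $O(u+mu_h)$ when norms are evaluated with unit roundoff $u_h$ [3, Lem. 4.1]. This difference does not affect our limits if $u\to0$ and $mu_h\to0$.

Let $(\mathcal F_k)$ be a filtration such that $a_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. We write $\mathbb E_k$ for expectation conditional on $\mathcal F_{k-1}$.

**Definition 3.1.** A *run* on $A$ is the process of Section 2.2 with active columns

$$
x_k=B_{k-1}^Ta_k+f_k,
$$

where the errors $f_k$ and signs $s_k$ are $\mathcal F_k$-measurable. It is the exact factorization of $A+\Delta A$ with these signs, where $\Delta a_k=B_{k-1}f_k$. The run

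- is *stable* if $\|\Delta A\|_F/\|A\|_F\to0$ in probability;
- has *accurate pivots* if $m^{-1}\sum_k\mathbb E\min\{1,|f_k(k)|\}\to0$;
- *reads only* $\mathrm{fl}(A)$ if all $x_k,s_k$ are functions of $\mathrm{fl}(A)$ and of randomness independent of $A$.

An exact pivot is standard normal, so the second condition asks that most pivots have small relative error.

**Lemma 3.2.** *Let $u\to0$.*

*(a) If $x_k=B_{k-1}^T\mathrm{fl}(a_k)+\tilde f_k$ with $m^{-1}\sum_k\|\tilde f_k\|^2\to0$ in probability, then the run is stable and has accurate pivots. The same holds for the exact factorization of a resampled copy.*

*(b) A stable run has accurate pivots if the coordinates of each $f_k$ are exchangeable.*

*Proof.* The entries of $\mathrm{fl}(a_k)-a_k$ are independent, centered by symmetry, and bounded by $u|a_k(i)|$. Hence $\mathbb E_k(p^T(\mathrm{fl}(a_k)-a_k))^2\le u^2$, and the first claim follows. For a resampled copy, use (2.1) in the same way.

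For (b), exchangeability and concavity give

$$
\mathbb E\min\{1,f_k(k)^2\}\le\mathbb E\min\{1,\|f_k\|^2/N\}.
$$

For each $\xi>0$, stability makes the sum over $k\le(1-\xi)m$ equal to $o(m)$. The remaining steps contribute at most $\xi m+1$. ∎

We give two examples that satisfy all three conditions.

**Example 3.3.** Round $A$, and then apply unblocked Householder QR with unit roundoff $u_h$. The classical analysis gives $\|\tilde f_k\|\le Cmnu_h\|\mathrm{fl}(a_k)\|$ [11, Lem. 19.3]. Lemma 3.2(a) therefore applies whenever $u\to0$ and $m^{5/2}u_h\to0$.

**Example 3.4.** Consider mpBQR3 with block size $\sqrt m\le n_b\le n$, and treat its high precision as exact. Each panel is factored exactly, giving WY factors with column norms at most $2$. The trailing matrix is updated by

$$
T\leftarrow\mathrm{fl}\big(T+\mathrm{fl}(Y)\,\mathrm{fl}(\mathrm{fl}(W)^TT)\big).
$$

The Frobenius error of this update is at most

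$$
Cu\big(\|T\|_F+\|Y\|_F\|W\|_F\|T\|\big)\le Cun_b\|T\|.
$$

If $E$ is the sum of the Frobenius errors made so far, then $\|T\|\le\|A\|+E$. Thus $\|A\|+E$ grows by a factor of at most $1+Cun_b$ in the initial rounding and in each block step. It follows that $\|\Delta A\|_F\le e^{Cmu}\|A\|$, so the run is stable if $mu=o(\log m)$. All operations preceding step $k$ commute with permutations of rows $k,\dots,m$, so Lemma 3.2(b) applies.

## 4 Error Analysis

We compare two runs adapted to the same filtration and mark the second with a prime. A *flip* is a step with $s_k\ne s_k'$. Let $J_k$ be the number of flips in the first $k$ steps, and set

$$
\rho_k=\frac{m-k}{m-k+2J_k}.
$$

We write $X_k\approx Y_k$ if $\|X_k-Y_k\|\to0$ in probability when $k$ is chosen independently and uniformly from $\{1,\dots,n\}$.

### 4.1 Propagation of sign flips

The first lemma shows that the number of flips determines how far two runs have drifted apart.

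**Lemma 4.1.** *Let $\alpha<1$. Any two stable runs, with arbitrary signs, satisfy $z_k(k)\approx0$, $q_k\approx q_k'$, and*

$$
p_k^Tp_k'\approx z_k^Tz_k'\approx\rho_{k-1},\qquad
\|v_k-v_k'\|^2\approx1-s_ks_k'\rho_{k-1}. \tag{4.1}
$$

*Moreover, $\sum_{i>n}\mathbb E\big|\langle b_i^{(n)},b_i'^{(n)}\rangle-\rho_n\big|=o(m)$.*

*Proof.* Put $g=B^Ta_k/\sqrt N$ and $g'=B'^Ta_k/\sqrt N$. Given $\mathcal F_{k-1}$, each has law $\mathcal N(0,I/N)$. Stability gives $z\approx g$ and $z'\approx g'$. Hence $z(k)\approx0$ and $w\approx sp+q$, and likewise for the second run.

Let $\Pi=BB^T$, and let $\Pi^0$ project onto the orthogonal complement of $a_1,\dots,a_{k-1}$. These projectors have equal rank, and $\Pi$ annihilates $a_l+\Delta a_l$ for $l<k$. Therefore

$$
\|\Pi-\Pi^0\|_F=\sqrt2\,\|\Pi(I-\Pi^0)\|_F\le\sqrt2\,\|\Delta A\|_F/\sigma_{\min}(A)=o(\sqrt m)
$$

in probability. The same holds for $\Pi'$. Since $\mathbb E_k\|Bg-B'g'\|^2=\|\Pi-\Pi'\|_F^2/N$, we obtain $q\approx q'$. Consequently,

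$$
B'^Tw\approx sB'^Tp+g',\qquad B^Tw'\approx s'B^Tp'+g,\qquad w^Tw'\approx1+ss'p^Tp'. \tag{4.2}
$$

Let $\chi_i^{(k)}=\langle b_i^{(k)},b_i'^{(k)}\rangle$. By (2.3), for $i>k$ and $v,v'\neq0$,

$$
\chi_i^{(k)}-\chi_i^{(k-1)}=-z(i)\,b_i'^Tw-z'(i)\,b_i^Tw'+z(i)z'(i)\,w^Tw'.
$$

Put $\lambda_k=(1-ss'p^Tp')/N\in[0,2/N]$, and define $r_k$ by

$$
\chi_i^{(k)}=(1-\lambda_k)\chi_i^{(k-1)}+\eta_k(i)+r_k(i), \tag{4.3}
$$

where

$$
\eta_k(i)=-N\lambda_k\big(g(i)g'(i)-\chi_i^{(k-1)}/N\big)-s\,g(i)\,b_i'^Tp-s'g'(i)\,b_i^Tp'.
$$

By (4.2) and the Cauchy–Schwarz inequality, $\|r_k\|_1\approx0$.

The differences $\chi_i^{(k)}-\chi_i^{(k-1)}$ are diagonal entries of $H'B'^TBH-B'^TB$. This matrix has rank and norm at most $2$, so their absolute values sum to at most $4$. Also $\|\eta_k\|_1\le2\|g\|\|g'\|+2+\|g\|+\|g'\|$. Thus $\|r_k\|_1$ has bounded second moments, and uniform integrability gives $\sum_k\mathbb E\|r_k\|_1=o(m)$.

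For any $\mathcal F_{k-1}$-measurable signs $\epsilon_i$, the three sums

$$
\sum_i\epsilon_i\big(g(i)g'(i)-\chi_i^{(k-1)}/N\big),\qquad
\sum_i\epsilon_i\,g(i)\,b_i'^Tp,\qquad
\sum_i\epsilon_i\,g'(i)\,b_i^Tp'
$$

have conditional mean zero and variance at most $2/N$. Their coefficients in $\sum_i\epsilon_i\eta_k(i)$ are bounded by $2$. Choosing $\epsilon_i=\operatorname{sign}\mathbb E_k\eta_k(i)$ gives $\|\mathbb E_k\eta_k\|_1\le C/\sqrt N$. Direct computation also gives $\mathbb E_k\|\eta_k\|^2\le C/N$. Applying Doob's inequality to the centered increments, followed by Cauchy–Schwarz in $i$, yields

$$
\sum_i\mathbb E\max_{k<i,\ k\le n}\Big|\sum_{l\le k}\eta_l(i)\Big|\le C_\alpha\sqrt m.
$$

Let $\Lambda_k=\prod_{l\le k}(1-\lambda_l)$, which is at least $c_\alpha$ for large $m$. Solving (4.3) gives

$$
\chi_i^{(k)}-\Lambda_k=\sum_{l\le k}\frac{\Lambda_k}{\Lambda_l}\big(\eta_l(i)+r_l(i)\big).
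$$

The weights are monotone in $l$ and lie in $[0,1]$. Summation by parts therefore gives

$$
\sum_i\mathbb E\max_{k<i,\ k\le n}|\chi_i^{(k)}-\Lambda_k|=o(m). \tag{4.4}
$$

In particular, $p_k^Tp_k'=\chi_k^{(k-1)}\approx\Lambda_{k-1}$, and so

$$
\frac{m-k}{\Lambda_k}-\frac{m-k+1}{\Lambda_{k-1}}=-\frac{s_ks_k'\,p_k^Tp_k'}{\Lambda_k}\approx-s_ks_k'.
$$

These increments are bounded. Summing them gives $(m-k)/\Lambda_k=m-k+2J_k+o(m)$ in probability, uniformly in $k$. Hence $\max_k|\Lambda_k-\rho_k|\to0$ in probability.

Together with (4.4), this proves the claims about $p_k$ and $b_i^{(n)}$. Finally,

$$
z^Tz'\approx g^Tg'\approx N^{-1}\sum_{i\ge k}\chi_i^{(k-1)}\approx\rho_{k-1},
$$

and $v\approx(e_k+sz)/\sqrt2$ gives the rest of (4.1). ∎

For $0\le t<1$, define $\theta(t)\in[0,\pi/2)$ by

$$
\int_0^{\theta(t)}\frac{\tan\phi}{1-(1-2\phi/\pi)\cos\phi}\,d\phi=\log\frac1{1-t}. \tag{4.5}
$$

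The integrand is positive, tends to $\pi/2$ at zero, and is not integrable at $\pi/2$. Thus $\theta$ is well defined and strictly increasing. Set

$$
\varepsilon_*(\alpha)^2=\frac1\alpha\int_0^\alpha\Big[1-\Big(1-\frac{2\theta(t)}\pi\Big)\cos\theta(t)\Big]dt,
\qquad
\varphi_*(\alpha)=\frac1{\pi\alpha}\int_0^\alpha\theta(t)\,dt.
$$

We say that two runs *separate* if, for every $t\in(0,\alpha)$,

$$
\lim_{\gamma\downarrow0}\ \limsup_{m\to\infty}\ \mathbb P(J_{\lfloor tm\rfloor}\le\gamma m)=0.
$$

**Lemma 4.2.** *Suppose two stable runs use the standard rule, have accurate pivots, and separate. Then, in probability,*

$$
\frac{\|V-V'\|_F}{\sqrt n}\to\varepsilon_*(\alpha),\qquad \frac{J_n}{n}\to\varphi_*(\alpha).
$$

*If $\alpha<1$, then also $\rho_n\to\cos\theta(\alpha)$ in probability.*

*Proof.* First let $\alpha<1$. Since $p^Ta_k$ is standard normal, accuracy of the pivots gives $s_k\approx\operatorname{sign}p^Ta_k$, and similarly for $s_k'$. By (2.2), Doob's inequality, and Lemma 4.1,

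$$
\max_{k\le n}\Big|J_k-\frac1\pi\sum_{l\le k}\arccos\rho_{l-1}\Big|=o(m)
$$

in probability. The linear interpolants of $k/m\mapsto J_k/m$ are $1$-Lipschitz, so their laws are tight. Every subsequential limit almost surely solves

$$
j'(t)=\frac1\pi\arccos\frac{1-t}{1-t+2j(t)},\qquad j(0)=0. \tag{4.6}
$$

By separation, it is almost surely positive for all $t>0$.

For such a solution, put $\vartheta=\pi j'$. Differentiating $(1-t)/\cos\vartheta=1-t+2j$ gives

$$
(1-t)\,\vartheta'\tan\vartheta=1-(1-2\vartheta/\pi)\cos\vartheta.
$$

Separation of variables and $\vartheta(0)=0$ show that $\vartheta=\theta$. The limit is therefore unique and deterministic, and $\rho_{\lfloor tm\rfloor}\to\cos\theta(t)$ uniformly in probability.

The partial sums $m^{-1}\sum_{k\le tm}s_ks_k'$ converge uniformly to $t-2j(t)$. Hence

$$
\frac1m\sum_{k\le n}s_ks_k'\rho_{k-1}\to\int_0^\alpha(1-2\theta/\pi)\cos\theta\,dt,
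$$

and (4.1) completes the proof for $\alpha<1$.

For $\alpha=1$, apply this result to the first $\lfloor(1-\xi)m\rfloor$ columns and let $\xi\downarrow0$. Each omitted column contributes at most $4$ to $\|V-V'\|_F^2$ and at most $1$ to $J_n$. ∎

### 4.2 Onset of the avalanche

Equation (4.6) also has the solution $j=0$. To exclude it, we must follow the process while only $o(m)$ flips have occurred. We start with two lower bounds for the probability of a flip.

**Lemma 4.3.** *Let $a$ be a Gaussian vector with resampled copy $a'$. For unit vectors $p,p'$, let $\psi=\mathbb P(\operatorname{sign}p^Ta\ne\operatorname{sign}p'^Ta')$. Then*

$$
\psi\ge\frac{\|p-p'\|}{2\pi}.
$$

*If $p(k)\ge1/2$ for some $k$, then also $\psi\ge cu\sqrt{1-p(k)^2}$.*

*Proof.* Put $h=\operatorname{sign}p^Ta$, $h'=\operatorname{sign}p'^Ta$, and $\bar h=\mathbb E[h\mid\mathrm{fl}(a)]$. Conditional independence gives

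$$
4\psi=2-2\,\mathbb E[\bar hh']=\mathbb E(h-\bar h)^2+\mathbb E(\bar h-h')^2.
$$

The right side is at least $\frac12\mathbb E(h-h')^2=\frac2\pi\arccos p^Tp'$. This proves the first bound.

The right side is also at least $\mathbb E\operatorname{Var}(h\mid\mathrm{fl}(a),a(k))$. Let $Y=\sum_{i\ne k}p(i)a(i)$, and define $Y'$ in the same way from $a'$. With $\Phi$ the normal distribution function, this expected variance equals

$$
2\,\mathbb E\big|\Phi(Y/p(k))-\Phi(Y'/p(k))\big|.
$$

Put $\sigma^2=u^2(1-p(k)^2)$. By (2.1), $Y-Y'$ has second moment at least $c\sigma^2$ and fourth moment at most $C\sigma^4$. The Paley–Zygmund inequality gives $|Y-Y'|\ge c\sigma$ with probability at least an absolute constant $c_1$.

For a large absolute constant $L$, the event $\max\{|Y|,|Y'|\}>L$ has probability at most $c_1/2$. Since $\Phi'$ is bounded below on $[-2L,2L]$, the second bound follows. ∎

The next lemma is a pathwise relative of Davis's martingale inequality. It will show that the effects of earlier flips do not cancel.

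**Lemma 4.4.** *Let $y_0=0,y_1,\dots,y_K$ be vectors. Put $\bar y_k=y_k/\|y_k\|$, with $\bar y_k=0$ if $y_k=0$, and define*

$$
\mu_k=\bar y_{k-1}^T(y_k-y_{k-1}),\qquad
\mathcal E^2=\max_k\Big(\sum_{l\le k}\mu_l\Big)^2+\sum_k\mu_k^2.
$$

*Then $\|y_K\|\ge\big(\frac12\sum_k\|y_k-y_{k-1}\|^2\big)^{1/2}-2\mathcal E$.*

*Proof.* The numbers $\Gamma_k=\|y_k\|-\|y_{k-1}\|-\mu_k=\|y_k\|-\bar y_{k-1}^Ty_k$ are nonnegative. With $\Gamma=\sum_k\Gamma_k$, we have $\|y_k\|\le\Gamma+\mathcal E$ and $\|y_K\|\ge\Gamma-\mathcal E$. Moreover,

$$
\|y_k-y_{k-1}\|^2-\mu_k^2=\|y_k\|^2-(\|y_k\|-\Gamma_k)^2\le2\Gamma_k\|y_k\|.
$$

Summing gives $\sum_k\|y_k-y_{k-1}\|^2\le\mathcal E^2+2\Gamma(\Gamma+\mathcal E)\le2(\Gamma+\mathcal E)^2$, and the claim follows. ∎

**Lemma 4.5.** *If $u\to0$ and $mu\to\infty$, then the exact factorizations of $A$ and a resampled copy $A'$, both with the standard rule, separate.*

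*Proof.* Let $\mathcal F_k$ be generated by the first $k$ columns of $A$ and $A'$. Fix $\delta>0$ so small that $\xi=\delta^3<\min\{\alpha,1/4\}$. We consider only steps $k\le\xi m$. The $o(1)$ terms below may depend on $\delta$, but $c$ and $C$ do not.

*Step 1: martingales.* Given $\mathcal F_{k-1}$, the vector $z$ is uniform on the sphere. For $i>k$, symmetry under $z(i)\mapsto-z(i)$ gives

$$
\mathbb E_k[z(i)w]=\kappa_kb_i,\qquad
\kappa_k=\mathbb E\frac{z(i)^2}{1+|z(k)|}\in\Big[\frac1{2N},\frac1N\Big].
$$

Put $\omega_k=\prod_{l\le k}(1-\kappa_l)$, so that $1-k/m\le\omega_k\le e^{-k/(2m)}$. By (2.3), $b_i^{(k)}/\omega_k$ and $b_i'^{(k)}/\omega_k$ are martingales for $k<i$.

Let $y$ be either $e_i$ or the normalization of $b_i-b_i'$, taken as zero if $b_i=b_i'$. Row symmetry among the active indices other than $i$, together with Bessel's inequality, gives $\mathbb E(y^Tp)^2\le1/(N-1)$. Also $\mathbb E_k[z(i)^2(y^TBz)^2]\le3/N^2$. Hence, for either run,

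$$
\mathbb E\big[z(i)^2(y^Tw)^2\big]\le C/m^2. \tag{4.7}
$$

*Step 2: strong flips.* Call a flip *strong* if $|w^Tw'|\le\frac35\|w\|\|w'\|$. Let $S_k\le J_k$ count the strong flips up to step $k$. Since $\|w\|\ge1$, a strong flip satisfies

$$
\|z(i)w-z'(i)w'\|\ge\tfrac45|z(i)|\qquad(i>k). \tag{4.8}
$$

Outside an event of conditional probability $C/m$, we have

$$
|p^Tq'|\le0.05,\qquad |p'^Tq|\le0.05,\qquad q^Tq'\ge-0.1.
$$

The first two bounds follow from Chebyshev's inequality. For the third, write $a=a_k$, $\Pi=BB^T$, and

$$
q^Tq'=\frac{a^T\Pi\Pi'a'}{\|\Pi a\|\,\|\Pi'a'\|}.
$$

Here $a^T\Pi\Pi'a$ has conditional mean $\operatorname{tr}\Pi\Pi'\ge0$ and variance at most $2m$, while $\|a-a'\|\le3u\|a\|$ and $u\to0$. Except with conditional probability $C/m$, the denominator is at least $m/4$ and $\|a\|^2\le2m$. Chebyshev's inequality now gives the third bound.

Suppose these three bounds hold, $s\ne s'$, and $p^Tp'\ge0$. Then $|(sp+q)^T(s'p'+q')|\le1.2$, and both vectors have norm at least $\sqrt2$, so the flip is strong. Thus, on $\{p^Tp'\ge0\}$, a flip that is not strong has conditional probability at most $C/m$.

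Finally, Lemma 4.1 and $\rho_k\ge1/2$ give

$$
\sum_{k\le\xi m}\mathbb P(p_k^Tp_k'<0)=o(m). \tag{4.9}
$$

*Step 3: the first strong flip.* By Step 1 with $y=e_i$, the coordinate $p_i(i)$ has mean $\omega_{i-1}$ and variance at most $C/m$. For $\xi m/4\le i\le\xi m/2$, let

$$
G_i=\{p_i^Tp_i'\ge0,\ \ 1/2\le p_i(i)\le e^{-\xi/10}\}.
$$

Chebyshev's inequality and (4.9) give $\sum_i\mathbb P(G_i^c)=o(m)$.

On $G_i$, Lemma 4.3 and Step 2 show that a strong flip has conditional probability at least $c_\xi u-C/m$. This is at least $c_\xi u/2$ for large $m$. There is at most one first strong flip, so

$$
1\ge\tfrac12c_\xi u\sum_i\mathbb P(\{S_{i-1}=0\}\cap G_i).
$$

Since $mu\to\infty$, it follows that

$$
\mathbb P(S_{\lfloor\xi m/2\rfloor}=0)\to0. \tag{4.10}
$$

*Step 4: earlier flips move the pivot direction.* Fix $i\le\xi m$, and apply Lemma 4.4 to $y_k=(b_i^{(k)}-b_i'^{(k)})/\omega_k$, $k<i$. The increments are

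$$
y_k-y_{k-1}=\omega_k^{-1}\big(z'(i)w'-z(i)w+\kappa_k(b_i-b_i')\big).
$$

The $\mu_k$ are martingale differences, and $\mathbb E\mu_k^2\le C/m^2$ by (4.7). Doob's inequality gives $\mathbb E\mathcal E^2\le C\xi/m$. Using (4.8), $3/4\le\omega_k\le1$, and $\kappa_k\le C/m$, we obtain

$$
\|p_i-p_i'\|\ge\frac25\Big(\sum_{k<i,\ k\text{ strong}}z_k(i)^2\Big)^{1/2}-\mathcal E_i,
\qquad \mathbb E\mathcal E_i^2\le\frac{C\xi}m, \tag{4.11}
$$

where $\mathcal E_i=2\mathcal E+C\sqrt{\xi/m}$.

With probability $1-o(1)$, every $z_k$ with $k\le\xi m$ has at most $3\delta m$ active coordinates of modulus at most $\delta/\sqrt m$. Indeed, $x_k$ is Gaussian. Except with exponentially small probability, $\|x_k\|\le2\sqrt m$ and at most $3\delta m$ of its coordinates lie in $[-2\delta,2\delta]$.

Consider the fraction of strong steps $k<i$ for which $|z_k(i)|\le\delta/\sqrt m$, taken as zero if $S_{i-1}=0$. Permuting the indices $i,\dots,m$ does not change which earlier steps are strong. By row symmetry, this fraction therefore has mean at most $4\delta+o(1)$. By Markov's inequality, the sum in (4.11) is at least $\delta^2S_{i-1}/(2m)$, except with probability $C\delta+o(1)$. Also,

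$$
\mathbb P\big(\mathcal E_i>\delta/(10\sqrt m)\big)\le C\xi/\delta^2=C\delta.
$$

Combining these bounds with (4.9), we obtain events $F_i\in\mathcal F_{i-1}$ with $\sum_{i\le\xi m}\mathbb P(F_i^c)\le(C\delta+o(1))\xi m$. On $F_i\cap\{S_{i-1}\ge1\}$,

$$
p_i^Tp_i'\ge0,\qquad \|p_i-p_i'\|\ge\frac\delta{10}\sqrt{S_{i-1}/m}.
$$

*Step 5: growth.* On this event, Lemma 4.3 and Step 2 show that step $i$ is a strong flip with conditional probability at least $c\delta\sqrt{S_{i-1}/m}$, for large $m$. On the other hand, every realization satisfies

$$
\sum_i\frac{\mathbf 1\{i\text{ strong},\ 1\le S_{i-1}\le\gamma m\}}{\sqrt{\max\{1,S_{i-1}\}}}
\le\sum_{1\le r\le\gamma m}r^{-1/2}\le2\sqrt{\gamma m}.
$$

Taking expectations gives

$$
\sum_{\xi m/2<i\le\xi m}\mathbb P\big(\{1\le S_{i-1}\le\gamma m\}\cap F_i\big)\le\frac{C\sqrt\gamma}{\delta}\,m.
$$

Since $S_k$ is nondecreasing, (4.10) now implies

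$$
\limsup_{m\to\infty}\mathbb P(S_{\lfloor\xi m\rfloor}\le\gamma m)\le\frac{C\sqrt\gamma}{\delta\xi}+C\delta.
$$

For $t\ge\xi$ we have $J_{\lfloor tm\rfloor}\ge S_{\lfloor\xi m\rfloor}$. Letting first $\gamma\downarrow0$ and then $\delta\downarrow0$ proves separation. ∎

### 4.3 Forward error under the standard rule

In this subsection, $V$ and $Z$ come from the exact factorization of $A$ with the standard rule. In particular, $\|V\|_F=\sqrt n$. The first theorem makes no assumption about how the algorithm computes.

**Theorem 4.6.** *Let $A$ be Gaussian, $n/m\to\alpha\in(0,1]$, and $mu\to\infty$, where $u$ may be fixed. Let $X$ be any function of $\mathrm{fl}(A)$ and independent randomness. Then, for every $r<\varepsilon_*(\alpha)/\sqrt2$,*

$$
\mathbb P\big(\|X-V\|_F\le r\|V\|_F\big)\to0.
$$

*If $u\to0$, the constant $\varepsilon_*(\alpha)/\sqrt2$ is optimal.*

*Proof.* Suppose first that $u\to0$. Take $L$ conditionally independent resampled copies, with Householder vectors $V_1,\dots,V_L$. By Lemmas 3.2, 4.2, and 4.5, all pairwise distances are $(\varepsilon_*+o(1))\sqrt n$ in probability.

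Let $M$ of these matrices lie within $r\sqrt n$ of $X$. Summing over them,

$$
\binom M2(\varepsilon_*^2-o(1))\,n\le\sum_{l<l'}\|V_l-V_{l'}\|_F^2\le M\sum_l\|V_l-X\|_F^2\le M^2r^2n.
$$

Since $2r^2<\varepsilon_*^2$, we have $M\le M_0$ with probability $1-o(1)$, where $M_0$ depends only on $r$ and $\alpha$. Each pair $(X,V_l)$ has the law of $(X,V)$. The probability in the theorem is therefore $\mathbb EM/L\le M_0/L+o(1)$, and $L$ is arbitrary.

For general $u$, also give the algorithm $A$ rounded to a unit roundoff $u'\le u$ with $u'\to0$ and $mu'\to\infty$. Resample conditionally on both roundings. Each finer cell is cut into at most two pieces, so (2.1) holds with $u'$. The lemmas used the resampling only through (2.1) and entrywise conditional independence, so the same proof applies.

Finally, if $u\to0$, the choice $X=\mathbb E[V\mid\mathrm{fl}(A)]$ gives

$$
\mathbb E\|X-V\|_F^2=\tfrac12\mathbb E\|V_1-V_2\|_F^2=(\varepsilon_*^2/2+o(1))\,n.
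$$

This proves optimality. ∎

For Householder implementations, the error has an exact limit.

**Theorem 4.7.** *Let $A$ be Gaussian, $n/m\to\alpha\in(0,1]$, $u\to0$, and $mu\to\infty$. Let $\widehat V$, $\widehat Z$, and $\widehat s_k$ come from a stable run that uses the standard rule, has accurate pivots, and reads only $\mathrm{fl}(A)$. Then, in probability,*

$$
\frac{\|\widehat V-V\|_F}{\|V\|_F}\to\varepsilon_*(\alpha),\qquad
\frac{\#\{k:\widehat s_k\ne s_k\}}{n}\to\varphi_*(\alpha).
$$

*If $\alpha<1$, then also*

$$
\frac1{m-n}\sum_i\big|(\widehat Z^TZ)_{ii}-\cos\theta(\alpha)\big|\to0
$$

*in probability.*

*Proof.* Fix $t\in(0,\alpha)$. We have

$$
1-s_k\widehat s_k\rho_{k-1}\le2\cdot\mathbf 1\{s_k\ne\widehat s_k\}+2J_{k-1}/N.
$$

Lemma 4.1 therefore gives, in probability,

$$
\sum_{k\le tm}\|\widehat v_k-v_k\|^2\le C_tJ_{\lfloor tm\rfloor}+o(m).
$$

By Theorem 4.6, applied to the first $\lfloor tm\rfloor$ columns, the left side is at least $c_tm$ with probability $1-o(1)$. Thus the computed and exact runs separate. Lemmas 4.2 and 4.1 give the conclusions. ∎

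The last assertion says that almost every computed null-space basis vector makes the same acute angle $\theta(\alpha)$ with its exact counterpart. Changing the signs of the output columns cannot repair this error.

We next show that the condition $mu\to\infty$ identifies the correct threshold.

**Theorem 4.8.** *Let $A$ be Gaussian, and let $V'$ come from the exact factorization of $\mathrm{fl}(A)$ with the standard rule. If $n\le\alpha m$, $\alpha<1$, and $(1-\alpha)m\ge5$, then*

$$
\mathbb P(J_n>0)\le C_\alpha mu,\qquad
\mathbb E\big[\|V-V'\|_F^2\,\mathbf 1\{J_n=0\}\big]\le C_\alpha nu^2.
$$

*Consequently, if $mu\to0$ and $n/m$ has a limit in $(0,1]$, then $\|V-V'\|_F/\|V\|_F\to0$ in probability.*

*Proof.* At step $k$, put $d=B-B'$, $D=\|d\|_F^2$, and $\epsilon=v'-v$. Then

$$
BH-B'H'=dH+2B'(v\epsilon^T+\epsilon v^T+\epsilon\epsilon^T).
$$

The matrix $K=d^TB'=-B^Td$ satisfies $\|K\|\le2$ and $\|Kv\|,\|K^Tv\|\le\|dv\|$. Expanding the squared norm and using $Hv=-v$ gives

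$$
\|B_k-B_k'\|_F^2\le D+C(\|\epsilon\|^2+\|dv\|^2).
$$

Here $\|dv\|\le\|p-p'\|+\|dz\|$ and $\mathbb E_k\|dz\|^2=D/N$.

If $s=s'$, then $\|\epsilon\|\le C\|x-x'\|/\|x\|$, where $x-x'=d^Ta_k+B'^T(a_k-\mathrm{fl}(a_k))$. Since $\mathbb E_k\|x\|^{-4}\le C/N^2$, Cauchy–Schwarz gives

$$
\mathbb E_k\big[\|\epsilon\|^2\mathbf 1\{s=s'\}\big]\le C(D+mu^2)/N. \tag{4.12}
$$

Let $\bar D_k=\mathbb E[\|B_k-B_k'\|_F^2\mathbf 1\{J_k=0\}]$. Row symmetry gives

$$
\mathbb E\big[\|p-p'\|^2\mathbf 1\{J_{k-1}=0\}\big]=\bar D_{k-1}/N. \tag{4.13}
$$

Thus $\bar D_k\le(1+C/N)\bar D_{k-1}+Cmu^2/N$, and hence $\bar D_k\le C_\alpha mu^2$. Summing (4.12) proves the second bound.

For the first bound, we claim that every fixed unit vector $y$ satisfies

$$
\mathbb P\big(\operatorname{sign}y^Ta\ne\operatorname{sign}y^T\mathrm{fl}(a)\big)\le Cu. \tag{4.14}
$$

For an index set $I$, let $R_I=\sum_{i\in I}y(i)(a(i)-\mathrm{fl}(a(i)))$. Its terms are independent and centered, so $\mathbb E|R_I|\le u$.

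Suppose some $y(j)^2\ge1/3$, and let $I$ contain the other indices. A sign change then requires

$$
(1-u)|y^Ta|\le u\Big|\sum_{i\in I}y(i)a(i)\Big|+|R_I|.
$$

Given the coordinates in $I$, the variable $y^Ta$ has bounded density. This proves (4.14) in this case.

Otherwise, split the indices into sets $I,I'$ that each carry at least one third of $\|y\|^2$. A sign change requires $|y^Ta|\le2|R_I|$ or $|y^Ta|\le2|R_{I'}|$. Conditioning on the corresponding set again gives (4.14).

By (2.2) and (4.14), a flip at step $k$ has conditional probability at most $\frac12\|p-p'\|+Cu$. By (4.13), the first flip occurs at step $k$ with probability at most $C_\alpha u$. Summing over $k$ proves the first bound. The final assertion follows, using the truncation in Lemma 4.2 when $n/m\to1$. ∎

### 4.4 Forward error under the fixed rule

The signs are the only source of the limiting error in Theorem 4.7.

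**Theorem 4.9.** *Let $A$ be Gaussian and $n/m\to\alpha\in(0,1]$. Let $\widehat V,\widehat Z$ come from any stable run, and let $V,Z$ come from the exact factorization with the same signs. Then $\|\widehat V-V\|_F/\sqrt n\to0$ in probability. If $\alpha<1$, then also $\|\widehat Z-Z\|_F/\|Z\|_F\to0$ in probability. In particular, this holds when both use the fixed rule, regardless of the size of $mu$.*

*Proof.* Apply Lemma 4.1 with $J_k=0$ and $\rho_k=1$, truncating if $\alpha=1$. ∎

Finally, the advantage of the fixed rule extends to arbitrary matrices once their rows are put in random order.

**Theorem 4.10.** *Let $A,A'\in\mathbb R^{m\times n}$ be any two matrices of full column rank, with $n\le\alpha m$ and $\alpha<1$. Let $U,U'$ be their orthonormal QR factors, normalized so that the triangular factors have positive diagonals. Apply the same uniformly random row permutation to both matrices, and factor them exactly with the fixed rule. Then*

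$$
\mathbb E\|V-V'\|_F^2\le C_\alpha\big(\|U-U'\|_F^2+1\big).
$$

*Proof.* The Householder vectors of $A$ and $U$ coincide, so we factor $U$ and $U'$. All trailing matrices then have orthonormal columns. The random permutation is equivalent to choosing, at each step, a pivot row $i$ uniformly among the $N$ active rows.

Let $z,z'$ be the current leading columns. Let $Y,Y'$ be corresponding sets of $r$ later columns, and put

$$
\zeta=\|z-z'\|,\qquad \Delta=Y-Y',\qquad D=\|\Delta\|_F^2,\qquad D^+=\|HY-H'Y'\|_F^2.
$$

The event $\max\{z(i),z'(i)\}>1/2$ has probability at most $8/N$. On it we use

$$
D^+-D=2\operatorname{tr}\big(Y'^T(I-H'H)Y\big)\le8,
$$

which holds because $I-H'H$ has rank and norm at most $2$.

Otherwise, put $h=(z-e_i)/(1-z(i))$ and define $h'$ likewise. Then $\|h\|\le2$, $\|h-h'\|\le C\zeta$, and $\|v-v'\|\le2\zeta$. Since $z^TY=0$ and $z'^TY'=0$,

$$
HY-H'Y'=\Delta+h\,e_i^T\Delta+(h-h')\,e_i^TY'.
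$$

Also $\Delta^Tz=-Y'^T(z-z')$, so $\|\Delta^Th\|\le2(\zeta+\|\Delta^Te_i\|)$. Expanding gives

$$
D^+-D\le C\big(\zeta\|\Delta^Te_i\|+\zeta\|\Delta Y'^Te_i\|+\|\Delta^Te_i\|^2+\zeta^2\|Y'^Te_i\|^2\big).
$$

The averages over $i$ of $\|\Delta^Te_i\|^2$, $\|\Delta Y'^Te_i\|^2$, and $\|Y'^Te_i\|^2$ are $D/N$, $D/N$, and $r/N$. Combining the two cases, we obtain an absolute constant $C_0$ such that, conditionally on the earlier pivots,

$$
\mathbb E D^+\le\Big(1+\frac{C_0}N\Big)D+\Big(\frac14+\frac{C_0r}N\Big)\zeta^2+\frac{C_0}N. \tag{4.15}
$$

Divide the columns into panels of width $\lfloor(1-\alpha)m/(4C_0)\rfloor$. If this width is zero, then $m\le C_\alpha$ and the theorem is trivial. Otherwise there are at most $C_\alpha$ panels.

Let $T_k$ be the expected squared distance between the unreduced parts of the current panel before step $k$. Applying (4.15) to the remaining columns of that panel gives

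$$
T_{k+1}\le(1+C_0/N)T_k-\tfrac12\mathbb E\zeta_k^2+C_0/N,
$$

with $T_{k+1}=0$ at its last step. Let $T$ be the expected squared distance between the full trailing matrices when the panel begins. Since $\sum C_0/N\le1/4$ over the panel, we obtain $\sum\mathbb E\zeta_k^2\le C(T+1)$ there.

Now apply (4.15) to all columns to the right of the panel. It follows that $T+1$ grows by at most an absolute factor per panel. Hence $\sum_{k\le n}\mathbb E\zeta_k^2\le C_\alpha(\|U-U'\|_F^2+1)$. The theorem follows from $\mathbb E\|v_k-v_k'\|^2\le4\,\mathbb E\zeta_k^2+32/N$. ∎

No such estimate holds for the standard rule. For a Gaussian matrix and its resampled copy, with $u\to0$ and $mu\to\infty$, Lemma 4.1 gives $\mathbb E\|U-U'\|_F^2=o(n)$. Lemmas 4.2 and 4.5 give $\mathbb E\|V-V'\|_F^2\sim\varepsilon_*(\alpha)^2n$, and a row permutation does not change the joint law.

## 5 Comparison with Numerical Experiments

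Quadrature of (4.5) gives the approximate constants in Table 5.1.

| $\alpha$ | Relative error $\varepsilon_*$ | Lower bound $\varepsilon_*/\sqrt2$ | Reversed signs $\varphi_*$ | Angle $\theta(\alpha)$ |
|---|---|---|---|---|
| $1/2$ | 0.40 | 0.28 | 0.07 | $28^\circ$ |
| $1$ | 0.67 | 0.48 | 0.19 | — |

*Table 5.1: Limiting values for Gaussian matrices.*

LAPACK scales each Householder vector to have leading entry one. This gives the same limiting relative error, because $v_k(k)$ lies in $[2^{-1/2},1]$ and $v_k(k)\approx2^{-1/2}$.

The construction in [3, Alg. 3.1] returns $s_kv_k$ instead. Lemma 4.1 gives

$$
\|s_kv_k-s_k'v_k'\|^2\approx2\cdot\mathbf 1\{s_k\ne s_k'\}+1-\rho_{k-1}.
$$

For that normalization, the integrand defining $\varepsilon_*^2$ becomes $1-\cos\theta+2\theta/\pi$. The limit for square matrices is then about $0.79$.

Table 5.2 lists the published fp16 results for square matrices. We have not run new experiments.

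| $m=n$ | $mu$ | mpWYQR | mpBQR3 |
|---|---|---|---|
| 4000 | 2.0 | 0.633 | 0.520 |
| 12000 | 5.9 | 0.672 | 0.689 |
| 36000 | 17.6 | 0.729 | 0.744 |
| 42000 | 20.5 | 0.738 | 0.745 |

*Table 5.2: Relative errors of the Householder vectors reported in [3, Table 3.2].*

As $mu$ grows, the errors level off at nearly the same value for both algorithms, although the two use very different amounts of high precision. This is the behavior described by Theorem 4.7. The comparison is only qualitative, since those experiments use uniform entries and an fp32 reference factorization.

## 6 Conclusion

On Gaussian matrices with $n$ proportional to $m$, the standard Householder representation becomes sensitive to rounding of the input at $mu\asymp1$. Beyond this threshold, no choice of precision inside the factorization can recover the exact Householder vectors from the rounded matrix. As $u\to0$, stable implementations with accurate pivots all approach the same explicit error. Fixing the signs removes the effect.

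The lower bound applies to mpWYQR without further hypotheses. The exact limit requires stability and accurate pivots. We verified these for Examples 3.3 and 3.4, but not for mpWYQR with low-precision accumulation. Rates of convergence, the critical regime $mu\to\lambda\in(0,\infty)$, and the limit for non-Gaussian entries remain open.
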